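# The SDP Rate for Nesterov's Method Is Exact for Decreasing Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Integral Quadratic Constraint (IQC) analysis of Lessard et al. (2016) bounds the convergence rate of Nesterov's accelerated method (NAM) by a $4\times4$ semidefinite program (SDP). For step size $1/L$, Safavi et al. (2018) extracted from it the rate $(1-\sqrt{2\kappa-1}/\kappa)^{1/2}$. We ask for which problems this is the true worst-case rate. We show that it is so when the objective may decrease pointwise between iterations, keeping its minimizer and minimum value. More generally, for every condition number, every stable step size and every momentum in $[0,1]$, the value of the SDP equals the worst-case rate on decreasing objectives, and an explicit planar example attains it. On a fixed objective, the SDP is tight only when a quadratic makes it so. The direction of change matters: if the objective may increase instead, then in high dimension no deterministic first-order method improves on gradient descent, even by a constant factor.

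## I. Introduction

Let $S_p(m,L)$ be the set of $m$-strongly convex functions on $\mathbb R^p$ with $L$-Lipschitz gradient. We study NAM with an objective that may depend on the iteration,
$$y_t=(1+\beta)x_t-\beta x_{t-1},\qquad x_{t+1}=y_t-\alpha\nabla f_t(y_t),\qquad t\ge1, \tag{1}$$
started from arbitrary $x_0,x_1$. Put
$$\kappa=L/m,\qquad D=L-m,\qquad a=1-\alpha L,\qquad b=1-\alpha m .$$
On the quadratics $\frac L2\|x\|^2$ and $\frac m2\|x\|^2$, the characteristic polynomials of (1) are $\chi_a$ and $\chi_b$, where
$$\chi_c(z)=z^2-c(1+\beta)z+c\beta .$$
Let $\tau_Q$ be the largest modulus of their roots.

**Assumption 1.**
1. We have $0<m<L$. The functions $f_t\in S_p(m,L)$ share a minimizer $x_*$ and a minimum value.
2. We have $\alpha>0$, $0\le\beta\le1$ and $\tau_Q<1$.

The sequence $(f_t)$ is *decreasing* if $f_{t+1}\le f_t$ everywhere, and *increasing* if $f_{t+1}\ge f_t$ everywhere. For example, take a weighted sum of nonnegative losses that all vanish at $x_*$. It decreases when weights are lowered or terms are dropped, and it increases when terms are added.

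Let $\tau_\downarrow$ be the infimum of the $\tau$ for which
$$\|x_t-x_*\|\le C\tau^t\big(\|x_0-x_*\|^2+\|x_1-x_*\|^2\big)^{1/2} \tag{2}$$
holds, with one constant $C$, for all dimensions, initial points and decreasing sequences. Define $\tau_F$ in the same way for fixed objectives $f_t\equiv f$. Clearly $\tau_Q\le\tau_F\le\tau_\downarrow$.

For the classical tuning, [1] proves $\tau_F^2\le 1-1/\sqrt\kappa$. The SDP of [2] gives a sharper bound $\tau_F\le\tau_{SDP}$. For $\alpha=1/L$, [3] finds an explicit feasible point of this SDP, with
$$\beta_S=\frac{2\kappa-1-\sqrt{2\kappa-1}}{2(\kappa+\sqrt{2\kappa-1})},\qquad \tau_S=\sqrt{1-\frac{\sqrt{2\kappa-1}}{\kappa}}, \tag{3}$$
and closes by asking for functions on which NAM is as slow as its IQC bound. It is now known that $\tau_F$ is a more complicated quantity: for the classical tuning it has no formula in radicals [4]. We therefore reverse the question. *Is there a natural class of problems on which (3) is the exact rate?*

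Our main result is that
$$\tau_\downarrow=\tau_{SDP}$$
for all parameters allowed by Assumption 1 (Theorem 8). In particular, (3) is the optimal momentum and exact rate of NAM with step $1/L$ on decreasing objectives (Theorem 10).

Two further results show that both the variation and its direction are needed. For fixed objectives, $\tau_F<\tau_{SDP}$ unless $\tau_{SDP}=\tau_Q$, and (3) is never tight (Theorem 11). For increasing objectives, gradient descent is exactly minimax optimal (Theorem 12).

## II. Related Work

The closest works determine $\tau_F$. For the classical tuning, [4] expresses it as a linear program over mixtures of planar spirals. The work [5] extends this description to all stationary linear methods. It also shows that certificates using only consecutive iterates and the minimizer give the correct leading term for accelerated tunings of NAM as $\kappa\to\infty$. We borrow the use of spirals from these papers. Our equality concerns a different class, holds at every finite $\kappa$, and needs only one spiral. Theorem 11 can also be derived from the strict slack property in [5, Theorem 4.7(e)]; we include a direct proof because it shows why the objective has to vary.

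The work [6] passes from the SDP to a frequency-domain inequality and obtains an analytic bound for the classical tuning. The function $\Phi$ below is the one in that inequality, and is called the lag-one symbol in [5]. The new step is to locate its zeros for every tuning.

The work [7] constructs worst-case signals that satisfy a given IQC. Those signals need not be gradients of convex functions.

It is noted in [2, Section 4.5] that NAM is not robust to arbitrary changes of the objective. That one-sided limits on time variation preserve multiplier criteria is a classical idea in control [8], and IQCs for time-varying objectives appear in [9]. Our upper bound is a simple instance of this idea, based on the interpolation inequality of [10]. We know of no earlier matching lower bound. Our bad functions are built from convex hulls, like the heavy-ball counterexamples of [11].

Finally, gradient descent is known to be optimal under conditions that only compare each point with the minimizer [12], [13]. We adapt the shrinking-sphere adversary of [13] so that its answers come from an increasing sequence in $S_p(m,L)$.

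## III. Main Results

We first recall the SDP. For $\eta=(x,x^-,-v^-)\in\mathbb R^3$ and $g\in\mathbb R$, set
$$y=(1+\beta)x-\beta x^-,\quad u=g-my,\quad v=Ly-g,\quad \eta_+=(y-\alpha g,\;x,\;-v).$$
The matrix inequality of [2], restated in [3, Theorem 2], says that
$$\eta_+^\top P\eta_+-\tau^2\eta^\top P\eta+2\lambda\,u\,(v-\rho^2v^-)\le0\quad\text{for all }(\eta,g)\in\mathbb R^4. \tag{4}$$
We denote by $\tau_{SDP}$ the infimum of the $\tau<1$ for which (4) holds with some $P\succ0$, $\lambda\ge0$ and $0<\rho\le\tau$.

We reach the main result through several intermediate theorems. Except in Theorem 12, we take $x_*=0$ and $f_t(0)=0$.

To a function $f\in S_p(m,L)$ and a point $y$ we attach
$$u=\nabla f(y)-my,\qquad v=Ly-\nabla f(y),\qquad \phi=D\Big(f(y)-\frac m2\|y\|^2\Big)-\frac12\|u\|^2 .$$
Note that $u+v=Dy$. We write $u_t,v_t,\phi_t$ for the quantities attached to $(f_t,y_t)$.

**Theorem 2.** *Let $\tilde f\le f$ both lie in $S_p(m,L)$. The quantities attached to $(f,y)$ and $(\tilde f,\tilde y)$ satisfy $\phi\ge\tilde\phi+\langle\tilde u,v-\tilde v\rangle$.*

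*Proof.* The functions $h=f-\frac m2\|\cdot\|^2$ and $\tilde h=\tilde f-\frac m2\|\cdot\|^2$ are convex with $D$-Lipschitz gradients. Hence, for all $x$,
$$\tilde h(\tilde y)+\langle\tilde u,x-\tilde y\rangle\le\tilde h(x)\le h(x)\le h(y)+\langle u,x-y\rangle+\tfrac D2\|x-y\|^2 .$$
Taking $x=y+(\tilde u-u)/D$ gives
$$Dh(y)\ge D\tilde h(\tilde y)+\langle\tilde u,D(y-\tilde y)\rangle+\tfrac12\|u-\tilde u\|^2 .$$
Now substitute $D(y-\tilde y)=(u-\tilde u)+(v-\tilde v)$. ∎

Comparing $y_t$ with the minimizer in both orders, and then with earlier points, we obtain for every decreasing sequence
$$0\le\phi_t\le\langle u_t,v_t\rangle,\qquad \langle u_t,v_t-v_j\rangle\ge\phi_t-\phi_j\quad(j<t). \tag{5}$$
For a fixed objective the last inequality also holds for $j>t$.

**Theorem 3.** $\tau_\downarrow\le\tau_{SDP}$.

*Proof.* By (5), for $t\ge2$ and $\rho\le\tau<1$,
$$\langle u_t,v_t-\rho^2v_{t-1}\rangle\ge\phi_t-\rho^2\phi_{t-1}\ge\phi_t-\tau^2\phi_{t-1}. \tag{6}$$
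Let $\eta_t=(x_t,x_{t-1},-v_{t-1})$ and $V_t=\eta_t^\top(P\otimes I_p)\eta_t+2\lambda\phi_{t-1}$. Summing (4) over coordinates and using (6) gives $V_{t+1}\le\tau^2V_t$. Since $\|\nabla f_1(y)\|\le L\|y\|$, the value $V_2$ is at most a constant times $\|x_0\|^2+\|x_1\|^2$. As $P\succ0$ and $\phi_t\ge0$, (2) follows. ∎

For the converse we identify $\mathbb R^2$ with $\mathbb C$. Given $z\ne0$, put
$$w=1/z,\qquad G=(1+\beta)w-\beta w^2,\qquad N=(1-bG)(1-a\bar G),\qquad \Phi=\operatorname{Re}[(1-z)N].$$
Observe that $1-cG=w^2\chi_c(z)$. The spiral $x_{t+1}=z^t$ solves (1) exactly when
$$y_t=Gz^t,\qquad \alpha u_t=(bG-1)z^t,\qquad \alpha v_t=(1-aG)z^t. \tag{7}$$

Fix a circle $|z|=\tau$ and write $\omega=\tau^2$. We parametrize the circle by $\xi=\operatorname{Re}w\in I=[-1/\tau,1/\tau]$, so that $\operatorname{Re}z=\omega\xi$. Define
$$E=1+\beta-2\beta\xi,\qquad a_0=1-\frac{a\beta}{\omega},\qquad b_0=1-\frac{b\beta}{\omega},\qquad R=a_0b_0-2ab_0E\xi+\frac{abE^2}{\omega}.$$
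From $w^2=2\xi w-1/\omega$ we get $G=\beta/\omega+Ew$. Using $\bar w=2\xi-w$ and $a_0b-ab_0=b-a$, we find $N=R-(b-a)Ew$, and then
$$\Phi=(1-\omega\xi)R+(b-a)E\,(1-\xi), \tag{8}$$
$$\Phi=(1-\omega\xi)\operatorname{Re}N+(b-a)E\,(1-\omega\xi^2), \tag{9}$$
$$bR=a|1-bG|^2+(b-a)b_0. \tag{10}$$
By (8), $\Phi$ is a polynomial in $\xi$ of degree at most three. The coefficient of $\xi^2$ in $R$ is $4a\beta$.

If $\tau>\tau_Q$, then $|c|\beta<\omega$ and $\chi_c(\pm\tau)>0$ for $c\in\{a,b\}$. In particular $a_0,b_0>0$. If also $\tau<1$, then $\Phi>0$ at both ends of $I$.

The next theorem is where the specific form of NAM is used.

**Theorem 4.** *Let $\tau_Q<\tau<1$.*

*(i) $\Phi>0$ at every point of $I$ where $E\le0$.*

*(ii) If $\Phi\ge0$ on $I$ and $\Phi(\xi_*)=0$ with $\xi_*\in I$, then $\xi_*\ge1$ or $\tau<1/2$.*

*Proof.* Since $\beta\le1$, the inequality $E\le0$ implies $\xi\ge1$ and $|E|\le2\beta(\xi-1)$. Also, $\xi\le1$ implies $E\ge0$.

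If $a\ge0$, then $b>0$, and $R>0$ on $I$ by (10). By (8), $\Phi>0$ wherever $E(1-\xi)\ge0$. This proves both claims.

Let $a<0$ from now on. Since $1-bG=b_0-bEw$, we have $\Phi=b_0T-bEU$, where
$$T=\operatorname{Re}[(1-z)(1-a\bar G)]=a_0(1-\omega\xi)+|a|E(1+\xi-2\omega\xi^2),$$
$$U=\operatorname{Re}[(w-1)(1-a\bar G)]=a_0(\xi-1)+|a|E(1/\omega-\xi).$$

Where $E\le0$, we have $|aE|\le2|a|\beta(\xi-1)\le\omega a_0(\xi-1)$ and $1+\xi-2\omega\xi^2\le(1+\xi)(1-\omega\xi)$. Therefore
$$T\ge a_0(1-\omega\xi)\big(1-\omega(\xi^2-1)\big)>0,\qquad U\ge a_0\omega\xi(\xi-1)\ge0 .$$
This proves (i) when $b\ge0$.

Where $E\ge0$, we use $\chi_a(-\tau)>0$, which reads $\tau a_0>|a|E(-1/\tau)$. Thus $\tau a_0>|a|E$, and
$$\tau T>|a|E\,(1+\tau\xi)(1+\tau-2\omega\xi)\ge0 .$$
So $T>0$ on all of $I$. If $b\le0$, then $0\le b/a<1$ and
$$\Phi=(1-b/a)\,T+(b/a)(1-\omega\xi)|1-aG|^2>0,$$
which proves both claims in that case.

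It remains to prove (ii) for $a<0<b$. If $\beta=0$, then $\Phi$ is a concave quadratic that is positive at both ends of $I$, so it has no zero in $I$. Let $\beta>0$, and suppose that $\xi_*<1$ and $\tau\ge1/2$. The zero $\xi_*$ is interior, so
$$\Phi=4|a|\beta\omega\,(\xi-\xi_0)(\xi-\xi_*)^2\quad\text{with }\xi_0<-1/\tau .$$
Hence the polynomials $\Phi$ and $\Phi'$ are positive on $[1,\infty)$.

By (8), $\Phi(1)>0$ gives $R(1)>0$. Likewise $\Phi(1/\omega)>0$ gives $E(1/\omega)<0$, that is, $(1-\omega)(1+\beta)>1-\beta$. Differentiating $R$ gives
$$R'(1)=|a|\big(4(1-\beta)-2b_0(1+\beta)\big).$$
Because $\tau\ge1/2$, we have $4(1-\omega)\le3$ and $2|a|\beta\le|a|(\beta+(1+\beta)\tau)<\omega$. It follows that
$$(1-\omega)R'(1)\le|a|(1-\beta)(3-2b_0)=(1-\beta)\Big(|a|+\frac{2|a|\beta}{\omega}\,b\Big)\le(1-\beta)(b-a).$$
Then $\Phi'(1)=-\omega R(1)+(1-\omega)R'(1)-(b-a)(1-\beta)<0$, a contradiction. ∎

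Let $\mathcal T$ be the set of $\tau\in(\tau_Q,1)$ such that $\Phi>0$ on the whole circle $|z|=\tau$.

**Theorem 5.** *The set $\mathcal T$ is open and nonempty. For each $\tau\in\mathcal T$, inequality (4) holds with $\rho=\tau$, $\lambda=1$ and some $P\succ0$.*

*Proof.* Openness follows from continuity.

On the unit circle, (8) gives $\Phi=(1-\xi)Q$, where $Q=R+(b-a)E$ and $E\ge0$. If $a\ge0$, then $Q>0$ by (10). If $a<0$, then $Q$ is concave, with
$$Q(-1)=\chi_a(-1)\chi_b(-1)>0,\qquad Q(1)\ge(1-a)(1-b)>0 .$$
So $\Phi>0$ on the unit circle except at $z=1$. Near $z=1$ we have $\operatorname{Re}N>0$. At such points with $\tau_Q<|z|<1$, positivity of $\Phi$ follows from (9) if $E>0$, and from Theorem 4(i) otherwise. By compactness, $\mathcal T$ contains all $\tau<1$ close enough to $1$.

Now fix $\tau\in\mathcal T$. Take $u$ instead of $g$ as the input in (4), and write $\eta_+=A\eta+Bu$. The eigenvalues of $A$ are $0$ and the roots of $\chi_b$, so they have modulus less than $\tau$.

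The strict Kalman–Yakubovich–Popov lemma [14] gives a symmetric $P$ making (4) negative definite, provided that the Hermitian form $2\operatorname{Re}[\bar u(v-\tau^2v^-)]$ is negative on all nonzero solutions of $z\eta=A\eta+Bu$ with $|z|=\tau$. These solutions are multiples of (7) at $t=0$, where the form equals $-2\Phi/\alpha^2<0$. Finally, setting $u=0$ gives $A^\top PA\prec\tau^2P$, which forces $P\succ0$. ∎

The next two theorems turn a zero of $\Phi$ into a decreasing sequence of functions.

**Theorem 6.** *Let $z$ be nonreal with $|z|=\tau<1$, and suppose that $\operatorname{Re}z\ge\tau^2$ or $\tau\le1/2$. If $s_k=\operatorname{Re}(\mu z^k)$, with $\mu\in\mathbb C$, satisfies $s_0=s_1\ge0$, then $s_k\le s_0$ for all $k\ge0$.*

*Proof.* Put $\omega=\tau^2$ and $h=2\operatorname{Re}z-\omega=1-|1-z|^2<1$. Then
$$s_{k+1}=hs_k+\omega(s_k-s_{k-1}).$$

Suppose $\operatorname{Re}z\ge\omega$, so that $h\ge\omega$. Let
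$$W_k=(1-h)s_k^2+(s_k-s_{k-1})^2,\qquad \ell=s_k+\frac\omega h(s_k-s_{k-1}).$$
Since $s_{k+1}=h\ell$,
$$W_{k+1}\le(1-h)h\ell^2+(h\ell-s_k)^2=(1-h)s_k^2+h(\ell-s_k)^2\le W_k .$$
As $W_1=(1-h)s_0^2$, we get $|s_k|\le s_0$.

Suppose $\tau\le1/2$. We have $s_2=hs_0\le s_0$. The recurrence gives $s_k=s_0(\nu_k-\omega\nu_{k-1})$, where $\nu_k=\operatorname{Im}z^k/\operatorname{Im}z$ satisfies $|\nu_k|\le k\tau^{k-1}$. Hence $|s_k|\le(3k-1)2^{-k}s_0\le s_0$ for $k\ge3$. ∎

**Theorem 7.** *For a compact convex set $K\subset\mathbb R^p$ containing $0$, let*
$$f_K(x)=\frac m2\|x\|^2+\max_{u\in K}\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2D}\Big\}.$$
*Then $f_K\in S_p(m,L)$, its minimum is $f_K(0)=0$, and $K\subset K'$ implies $f_K\le f_{K'}$. If $u\in K$ maximizes $\langle\cdot,v\rangle$ over $K$ and $y=(u+v)/D$, then*
$$\nabla f_K(y)=my+u,\qquad f_K(y)=\frac L2\|y\|^2-\frac{\|v\|^2}{2D}.$$

*Proof.* The maximum is the conjugate of a $1/D$-strongly convex function. It is therefore convex, and its gradient is $D$-Lipschitz and equals the maximizer. It is nonnegative, vanishes at $0$ and grows with $K$.

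The expression in braces equals $\frac D2\|x\|^2-\frac1{2D}\|Dx-u\|^2$, so the maximizer is the projection of $Dx$ onto $K$. The hypothesis on $u$ says that the projection of $u+v$ is $u$. ∎

These steps combine into the main result.

**Theorem 8.** *Under Assumption 1,*
$$\tau_\downarrow=\tau_{SDP}=\inf\mathcal T<1 .$$
*There are a decreasing sequence in $S_2(m,L)$ and a nonzero solution of (1) with $\|x_t\|=\tau_{SDP}^{\,t}\|x_0\|$ for all $t$.*

*Proof.* Let $\tau=\inf\mathcal T$. Theorems 3 and 5 give $\tau_\downarrow\le\tau_{SDP}\le\tau<1$. It suffices to construct a solution with $\|x_t\|=\tau^t\|x_0\|$. If $\tau=\tau_Q$, one of the two extreme quadratics provides it.

Let $\tau>\tau_Q$. By continuity $\Phi\ge0$ on $|z|=\tau$. Since $\mathcal T$ is open, $\Phi$ vanishes at some point $z$ of this circle, and this point is nonreal. There $E>0$ by Theorem 4(i), so $\operatorname{Re}N<0$ by (9). The numbers $s_k=-\operatorname{Re}(Nz^k)$ thus satisfy
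$$s_0>0,\qquad s_1-s_0=\Phi=0 .$$
The condition $\xi\ge1$ means $\operatorname{Re}z\ge\tau^2$. Theorems 4(ii) and 6 therefore give $s_k\le s_0$ for all $k$.

Define $y_t,u_t,v_t$ by (7), and let
$$K_t=\overline{\operatorname{conv}}\{0,u_t,u_{t+1},\dots\},\qquad f_t=f_{K_t}. \tag{11}$$
The sets shrink, so $(f_t)$ is decreasing. Since $\langle u_{t+k},v_t\rangle=\alpha^{-2}\tau^{2t}s_k$, the point $u_t$ maximizes $\langle\cdot,v_t\rangle$ over $K_t$. Theorem 7 gives $\nabla f_t(y_t)=my_t+u_t$, and hence
$$y_t-\alpha\nabla f_t(y_t)=by_t-\alpha u_t=z^t .$$
So $x_t=z^{t-1}$ solves (1). ∎

**Remark 9.** The choice $\rho=\tau$, which [3] suspected might be suboptimal, loses nothing. Longer causal multipliers do not help either. Let $h_k\ge0$ with $\sum_{k\ge1}h_k\tau^{-2k}\le1$, and set $v_j=0$ and $\phi_j=0$ for $j\le0$. By (5), every decreasing sequence satisfies
$$\sum_{t=1}^n\tau^{-2t}\Big\langle u_t,\,v_t-\sum_kh_kv_{t-k}\Big\rangle\ge\sum_{t=1}^n\tau^{-2t}\Big(\phi_t-\sum_kh_k\phi_{t-k}\Big)\ge0 .$$
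These are the weighted causal Zames–Falb IQCs [2], [15]. By Theorem 8, no combination of them certifies a rate for NAM below that of the $4\times4$ SDP.

**Theorem 10.** *Let $\alpha=1/L$. Then $\tau_\downarrow\ge\tau_S$ for every $\beta\in[0,1]$. For $\beta=\beta_S$ we have $\tau_\downarrow=\tau_S>\tau_Q$.*

*Proof.* Here $a=0$, $\tau_S^2=1-\sqrt{1-b^2}$, and
$$\Phi=\operatorname{Re}\big[1-z-b(w-1)+b\beta(w-1)^2\big].$$
For $\tau\in(0,1)$, choose $\delta>0$ so that $w=1+\delta(1+i)$ has modulus $1/\tau$. Then $(w-1)^2$ is imaginary and $(1+2\delta)^2=2/\omega-1$. For every $\beta$,
$$\Phi=\delta\big(\omega(1+2\delta)-b\big)=\delta\big(\sqrt{\omega(2-\omega)}-b\big). \tag{12}$$
This is nonpositive for $\tau\le\tau_S$, so $\tau_\downarrow=\inf\mathcal T\ge\tau_S$. For $\beta=\beta_S$, [3, Theorems 3, 5 and 6] show that (4) holds at $\tau_S$ with $P\succ0$, which gives equality.

In that case, on the circle of radius $\tau_S$, the quadratic $\Phi(\xi)$ is nonnegative on $I$ and vanishes at the interior point $1+\delta$. This is therefore its only zero. If $\tau_Q=\tau_S$, a root of $\chi_b$ lies on the circle. It is a zero of $\Phi$, hence nonreal, so $b\beta=\omega$ and $R=b_0=0$. Then (8) gives a second zero at $\xi=1$, a contradiction. ∎

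We now show that a fixed objective cannot replace the sequence (11).

**Theorem 11.** *If $\tau_{SDP}>\tau_Q$, then $\tau_F<\tau_{SDP}$. In particular, for the tuning (3), $\tau_F<\tau_S$ for every $\kappa>1$.*

*Proof.* On the circle of radius $\tau_{SDP}$, the polynomial $\Phi(\xi)$ has exactly one zero in $I$, since such zeros are multiple. It corresponds to a conjugate pair $z_*,\bar z_*$, at which $\operatorname{Re}N<0$. Choose a large $k$ for which $(z_*/|z_*|)^k$ is close to $1$. Then $\operatorname{Re}[N(|z|^{2k}-\bar z^k)]>0$ at both points.

Consequently, for some small $\varepsilon,c>0$,
$$\Psi(z):=\Phi+\varepsilon\operatorname{Re}\big[N(|z|^{2k}-\bar z^k)\big]\ge c$$
on an annulus around the circle. We may also assume $\varepsilon<1-|z|^2$ on this annulus.

Take a radius $\tau>\tau_{SDP}$ in the annulus, and a run of (1) on a fixed objective. Combine $\langle u_t,v_t\rangle\ge\phi_t$ with the last inequality of (5) for $j=t-1$ and $j=t+k$, using the weights $1-\omega-\varepsilon(1-\omega^k)$, $\omega$ and $\varepsilon$. This gives
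$$J_t:=\big\langle u_t,\,v_t-\omega v_{t-1}+\varepsilon(\omega^kv_t-v_{t+k})\big\rangle\ge\phi_t-\omega\phi_{t-1}+\varepsilon(\omega^k\phi_t-\phi_{t+k}).$$
Hence $\sum_{t\ge2}\omega^{-t}J_t\ge-\phi_1/\omega$. All sums converge by Theorem 3.

Set $x_t=0$ for $t<0$. Extend $y_t$ to all integers by its formula in (1), and extend $u_t,v_t$ by $\alpha u_t=by_t-x_{t+1}$ and $\alpha v_t=x_{t+1}-ay_t$. This adds only the terms $t=-1,0,1$ to the sum, each of size $O(\|x_0\|^2+\|x_1\|^2)$. With $\hat x(\vartheta)=\sum_t\tau^{-t}x_{t+1}e^{-it\vartheta}$, Parseval's identity gives
$$\sum_{t\in\mathbb Z}\omega^{-t}J_t=-\frac1{2\pi\alpha^2}\int_0^{2\pi}\Psi(\tau e^{i\vartheta})\,\|\hat x(\vartheta)\|^2\,d\vartheta .$$
Since $\Psi\ge c$, we conclude that
$$\sum_{t\ge0}\tau^{-2t}\|x_t\|^2\le M(\|x_0\|^2+\|x_1\|^2),$$
with $M>1$ independent of the run and of $\tau$. By monotone convergence this also holds at $\tau=\tau_{SDP}$.

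Apply the last bound to the run started at time $n$. The tails $\Sigma_n=\sum_{t\ge n}\tau_{SDP}^{-2t}\|x_t\|^2$ then satisfy $\Sigma_n\le M(\Sigma_n-\Sigma_{n+2})$. Thus $\Sigma_{n+2}\le(1-1/M)\Sigma_n$, and $\tau_F\le(1-1/M)^{1/4}\tau_{SDP}$. ∎

The sequence (11) uses the hull of the future vectors $u_j$. Using the hull of the past vectors gives increasing sequences, and these rule out acceleration.

**Theorem 12.** *Let $n\ge1$, $r>0$, $p\ge2n+2$ and $\gamma=(\kappa-1)/(\kappa+1)$. Consider any deterministic method that, for $t=1,\dots,n$, chooses $y_t\in\mathbb R^p$ and receives $f_t(y_t)$ and $\nabla f_t(y_t)$, and then outputs $y_{n+1}$. There is an increasing sequence in $S_p(m,L)$, with minimum value $0$ and a common minimizer of norm $r$, such that*
$$\|y_{n+1}-x_*\|\ge\gamma^nr .$$
*Gradient descent from the origin with step $2/(L+m)$ achieves the reverse inequality on every such sequence.*

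*Proof.* Each step of that gradient descent is a $\gamma$-contraction fixing $x_*$ [1], which proves the last claim.

Put $\sigma=1/\sqrt\kappa$, $\theta=2\sigma/(1+\sigma^2)$ and $r_t=\gamma^{t-1}r$. Note that $\theta^2+\gamma^2=1$. When the method produces $y_t$, with $t\le n+1$, choose a unit vector $e_t$ orthogonal to $y_1,\dots,y_t,e_1,\dots,e_{t-1}$. Let $c_t=\theta\sum_{j<t}r_je_j$. For $t\le n$, answer with the gradient and value
$$g_t=L(y_t-c_t-\sigma r_te_t),\qquad F_t=\frac L2\big(\|y_t-c_t\|^2+(1-\gamma)r_t^2\big).$$

At the end, set $x_*=c_{n+1}+r_{n+1}e_{n+1}$ and $d_t=x_*-c_t$. Backward induction gives $\|d_t\|=r_t$, so $\|x_*\|=r$. Moreover,
$$\|x_*-y_{n+1}\|\ge\langle x_*-y_{n+1},e_{n+1}\rangle=\gamma^nr .$$

It remains to realize the answers. For $t\le n$, let
$$u_t=g_t-m(y_t-x_*)=D(y_t-c_t)+L(\sigma^2d_t-\sigma r_te_t),$$
$$v_t=L(y_t-x_*)-g_t=L(\sigma r_te_t-d_t).$$
The vectors $d_t$ and $v_t$ lie in the span of $e_t,\dots,e_{n+1}$, which is orthogonal to $y_j-c_j$ for $j\le t$. Using $\langle d_t,e_t\rangle=\theta r_t$, we obtain
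$$\langle u_t,v_t\rangle=L^2r_t^2\big(\sigma(1+\sigma^2)\theta-2\sigma^2\big)=0,\qquad \|v_t\|^2=LD\gamma r_t^2,$$
$$\langle u_j,v_t\rangle=m\langle d_t,v_t\rangle=-mL\gamma r_t^2<0\qquad(j<t).$$
So $u_t$ maximizes $\langle\cdot,v_t\rangle$ over $K_t=\operatorname{conv}\{0,u_1,\dots,u_t\}$. The functions $f_t(x)=f_{K_t}(x-x_*)$ increase with $t$. Since $\|y_t-x_*\|^2=\|y_t-c_t\|^2+r_t^2$, Theorem 7 gives $\nabla f_t(y_t)=g_t$ and $f_t(y_t)=F_t$. ∎

**Remark 13.** On decreasing sequences, in contrast, the best rate over all methods is still $\tau=1-\sigma$, where $\sigma=1/\sqrt\kappa$. The lower bound already holds for fixed objectives [16]. For the upper bound, normalize $L=1$, put $g_t=\nabla f_t(y_t)$, and write the triple momentum method [17] as
$$\zeta_{t+1}=\tau\zeta_t+\sigma\Big(y_t-\frac{g_t}m\Big),\qquad y_{t+1}=\frac{\tau(y_t-g_t)+2\sigma\zeta_{t+1}}{1+\sigma}.$$
Then $\sigma\zeta_{t+1}=\sigma\tau\zeta_t-u_t$ and $v_t-\tau^2v_{t-1}=2\sigma\tau\zeta_t-u_t$. Inequality (6) with $\rho=\tau$ becomes
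$$\sigma^2\|\zeta_{t+1}\|^2+\phi_t\le\tau^2\big(\sigma^2\|\zeta_t\|^2+\phi_{t-1}\big).$$

## IV. The Pathway Towards the Proof

The class of decreasing objectives can be found by reading the formulas of [3] backwards.

First, for $\alpha=1/L$, equation (8) becomes
$$\Phi=2b\beta\,\xi^2-(\omega+b+2b\beta)\,\xi+1+b(1+\beta)-b\beta/\omega .$$
Its discriminant, multiplied by $\kappa^2\omega$, is the cubic of [3, Theorem 3]. A root of that cubic therefore determines an angle as well as a rate, whenever the double zero lies in $I$.

Second, $\Phi$ is affine in $\beta$. At the best momentum, the critical spiral should be insensitive to $\beta$, which requires $\operatorname{Re}(w-1)^2=0$. This leads to (12) and recovers $\tau_S$ without computing $P$.

Third, one tries to fit a single function to this spiral. The attempt fails, but only through inequalities in which an *earlier* tangent plane must lie below a *later* function value. Lowering the objective removes exactly these requirements and keeps all those used by the SDP.

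Finally, the remaining requirements say that the segment from $u_t$ to $u_{t+1}$ lies on the boundary of $K_t$. This is false for a general spiral, which may come back around and cross the line through that segment. Theorems 4 and 6 show that the critical spiral of NAM never does so.

## V. Numerical Example and Discussion

For $m=1$ and $L=5$ the construction can be checked by hand. Formula (3) gives $\beta_S=3/8$ and $\tau_S=\sqrt{2/5}\approx0.632$, while $\tau_Q=3/5$. The critical spiral is
$$z=\frac{3+i}5,\qquad y_t=\frac{21-2i}{16}z^t,\qquad u_t=\frac{1-2i}4z^t,\qquad v_t=5z^t .$$
The ratios $s_k/s_0$ are $1,\,1,\,\frac45,\,\frac{14}{25},\,\frac{44}{125},\dots$, in agreement with Theorem 6.

Along this spiral, (5) makes $\langle u_t,v_t\rangle-\phi_t$ nonnegative and nondecreasing. It tends to zero, so it vanishes. A fixed objective would then need $\langle u_t,v_{t+k}\rangle\le\langle u_{t+k},v_{t+k}\rangle$, that is,
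$$\operatorname{Re}\big[(1+2i)(3+i)^k\big]\le2^k .$$
This holds for $k\le11$. At $k=12$ the two sides are $565696$ and $4096$. The obstruction thus involves iterates twelve steps apart, whereas (4) only compares neighbours.

The common minimizer in Assumption 1 is not essential for the upper bound. Suppose that $f_1\ge f_2\ge\dots\ge f$ all lie in $S_p(m,L)$, that $f$ has minimum $f(0)=0$, and that $f_t\le f+\varepsilon_t$. Applying Theorem 2 to $f\le f_t\le f+\varepsilon_t$ gives $0\le\phi_t\le\langle u_t,v_t\rangle+D\varepsilon_t$. The proof of Theorem 3 then yields
$$V_{t+1}\le\tau^2V_t+2\lambda D\varepsilon_t .$$
So the certificate of [3] also covers NAM run on improving upper approximations of $f$.

## VI. Conclusion and Future Work

The SDP of [2] computes the exact worst-case rate of NAM on decreasing objectives, and the formula of [3] is the exact optimum there for step size $1/L$. Decreasing objectives allow the same optimal rate as fixed ones, while increasing objectives allow no acceleration.

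Our worst cases for NAM need two dimensions, and the scalar rate remains open. It would also be useful to know which other momentum methods satisfy an analogue of Theorem 4, and how the minimax rate moves from $1-1/\sqrt\kappa$ to $(\kappa-1)/(\kappa+1)$ when the objective may grow by a limited factor per step.
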